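# A superpolynomial lower bound for sign based pivoting in convex programming

Claude

*Autonomous unpublished manuscript*

**Abbreviated title:** Sign based pivoting in convex programming.

**Key words:** criss-cross method, principal pivoting, convex programming, quadratic programming, lower bound.

**Abstract:**

The least index criss-cross method minimizes a differentiable strongly convex function over the nonnegative orthant of $R^n$ by reading only the signs of basic solutions. From any basis, $n$ admissible pivots would suffice. We prove that no method reading only these signs and the objective values is polynomial in $n$. Every such method needs $n^{\Omega(\log n/\log\log n)}$ bases in the worst case, even with randomization, unlimited memory and jumps between arbitrary bases.

The hard functions are piecewise quadratic. They come from strictly convex quadratic programs with up to $2^n$ constraints, whose multipliers are not shown to the method.

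In the last part the bound is extended to smooth functions with visible Hessians, to a feasibility problem for polytopes, and to quantum algorithms.

## 1 Introduction

Klafszky and Terlaky [9] solved convex quadratic programs (QP) by pivot rules that use nothing but signs and indices. In the definite case their method is Murty's scheme [11]. Its finiteness proof needs only monotonicity of the gradient, so it applies to any differentiable strongly convex objective. They did not expect their rules to be efficient in general.

Exponential examples are known for particular rules [5], [12]. On the other hand, short sequences of admissible pivots exist [6], and the search for a polynomial criss-cross method was put forward in [7]. This raises the question whether the inefficiency lies in the particular rules or in the restriction to signs.

The usual model for this question is the unique sink orientation of the cube [14], [15]. Schurr and Szabó [13] proved an almost quadratic lower bound for all deterministic algorithms. Baligács, Disser and Mosis [2] recently obtained $n^{\Omega(\log n)}$ for randomized algorithms, even on acyclic orientations. These are bounds for abstract orientations. Orientations coming from optimization problems satisfy further conditions [8], which can make them easier [16], and an acyclic orientation need not come from any convex function. For the active-set method a lower bound for all pivot rules is known in convex *maximization* [1]; for minimization see [4].

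We prove a superpolynomial lower bound for all sign based methods on actual convex minimization problems. Its exponent is smaller than that of [2] by a factor $\log\log n$. From [2] we take the recursive strategy: hide small random blocks of indices, keep many indices infeasible until the blocks are found, and then reuse the other indices. What is new is a construction compatible with convexity. In particular, all ways of passing a stage lead to the same next stage, which depends monotonically on the way taken.

The rest of this section gives the model and an interpolation lemma. Section 2 contains the main theorem, and Section 3 three modifications.

We write $E=\{1,\dots,n\}$, and $R^S$ for the vectors vanishing outside $S\subseteq E$. Signs are identified with $\pm1$, and logarithms have base 2. We put
$$S^+=E\setminus S,\qquad S^-=S.$$

**The problem**

For a differentiable strongly convex $f$, consider
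$$\min\{f(x)\mid x\ge 0\}.\tag{1}$$
A **basis** is a set $S\subseteq E$. Its **basic solution** consists of the minimizer $x_S$ of $f$ on $R^S$ and the gradient $g_S=\nabla f(x_S)$, which vanishes on $S$. An index is **infeasible** if its coordinate in $x_S$ or $g_S$ is negative. A basis without infeasible indices is **optimal**. An **admissible pivot** moves an infeasible index into or out of $S$.

If $S$ is not optimal and $(x^*,g^*)$ is the optimal pair, then
$$0<(x_S-x^*)(g_S-g^*)=-x_Sg^*-g_Sx^*.$$
So some admissible pivot brings $S$ closer to the support of $x^*$, and $n$ pivots suffice.

A **sign based algorithm** examines bases of its own choice. For each it is told the signs of $x_S$ and $g_S$ and the number $f(x_S)$. It may use randomness and unlimited computation. It succeeds when it examines an optimal basis.

Our functions have the form
$$f(x)=\tfrac12\|x\|^2+\tfrac12\|\max(0,b-Ax)\|^2 .\tag{2}$$
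Then (1) is the symmetric QP of [9] with identity quadratic matrices,
$$\min\{\tfrac12\|x\|^2+\tfrac12\|z\|^2\mid Ax+z\ge b,\ x\ge0\},$$
after elimination of $z$. If the constraint indices come first, the least index method pivots on an index of $x$ only at a basic solution in our sense.

**The condition imposed by convexity**

Let $t_i(S)$ be the sign of $(x_S)_i$ for $i\in S$, and of $-(g_S)_i$ otherwise. Thus $i$ is infeasible when $t_i(S)=\sigma$ and $i\in S^\sigma$.

If $T\ne S$ and $f(x_T)\le f(x_S)$, then $g_Sx_T<0$. Hence $t_i(S)=t_i(T)$ for some $i\in T\setminus S$. Consider the following signs.

| $S$ | 2 | 23 | 123 | 13 | 3 | $\emptyset$ | 1 | 12 |
|---|---|---|---|---|---|---|---|---|
| $t_1$ | + | + | + | − | − | + | + | + |
| $t_2$ | − | − | − | − | − | − | + | + |
| $t_3$ | + | + | − | − | − | − | − | − |

They form a unique sink orientation in which every admissible pivot moves to the right. A convex function with these signs would satisfy $f(x_{\{1\}})<f(x_{\{2\}})<f(x_{\{3\}})<f(x_{\{1\}})$, so there is none.

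The numerical inequalities $g_Sx_T<0$, however, are sufficient.

**Lemma 1** *Let $S_1,\dots,S_q$ be bases. Let $x_a\in R^{S_a}$ and $g_a\in R^{E\setminus S_a}$ satisfy $g_ax_{a'}<0$ for $a'<a$. Then some function (2) has the basic solution $(x_a,\kappa_ag_a)$ at every $S_a$, with $\kappa_a>0$. Its matrix has $q$ rows. The values $f(x_a)$ can be prescribed successively, each subject only to a lower bound determined by the earlier choices.*

**Proof:** Start with $\frac12\|x\|^2$ and add one term for each $a$. Let the current function have value $v$ and gradient $y$ at $x_a$. For any $\rho>0$ put $h=(y-\kappa_ag_a)/\rho$ and add
$$\tfrac12\max(0,\rho+h(x_a-x))^2.$$
At $x_a$ the value becomes $v+\rho^2/2$ and the gradient becomes $\kappa_ag_a$. For $a'<a$,
$$\rho+h(x_a-x_{a'})=\rho+\big(y(x_a-x_{a'})+\kappa_ag_ax_{a'}\big)/\rho,$$
which is negative for large $\kappa_a$. So the new term vanishes near all earlier points. □

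## 2 A lower bound for all sign based algorithms

**Theorem 1** *There is a constant $c>0$ with the following property. For every large $n$ there is a distribution on finitely many functions (2), each with at most $2^n$ rows, on which every sign based algorithm examining at most*
$$n^{c\log n/\log\log n}$$
*bases succeeds with probability at most $\exp(-n^{1/4})$.*

We first assign signs to all bases. Then we realize the signs of the typical bases by a convex function. Finally we show that the signs disclose the construction slowly.

### 2.1 The signs

Put
$$k=\lfloor n^{1/100}\rfloor,\quad J=\Big\lfloor\frac{\log n}{20\log\log n}\Big\rfloor,\quad \ell=\lceil\log n\rceil,\quad \beta=512J\ell,$$
$$\pi=\frac1{32kJ},\quad \theta_\lambda=\pi n\beta^{\lambda-J}\ \ (0\le\lambda\le J),\quad \delta=n^{0.7},\quad M=5k^2 .$$
For large $n$ we have $J\le k$ and $\beta\le\log^3n$, hence $\theta_0\ge n^{0.8}$.

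Consider the binary tree in which a path ends as soon as it has gone left $J$ times or right $k$ times. The **level** of a node is the number of left edges above it. The tree has $N=\binom{k+J}{J}$ leaves, and
$$n^{\Omega(\log n/\log\log n)}=(k/J)^J\le N\le2^{\log^2n}.$$

At every node, every $i\in E$ receives a uniform sign $u_i$ and a uniform number in $\{1,\dots,16kJ\}$. All these choices are independent. For $h\le k$, the **block** $D(\sigma,h)$ of an internal node consists of the indices with sign $\sigma$ and number $h$. The blocks of one node are disjoint, and each contains a given index with probability $\pi$.

The signs of a basis $S$ are computed by a **run** down the tree. Its state consists of:

- a sign vector $t$, initially all $+$;
- a set $F$ of **frozen** indices, initially empty, with parts $F^\sigma=\{i\in F\mid t_i=\sigma\}$;
- integers $c^+,c^-,d$, initially zero, and the number $r$ of steps made;
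- a list of **guards**, initially empty.

Indices outside $F$ are **free**. A guard is a subset $\Lambda$ of a block, and it inherits the sign $\sigma$ and level $\lambda$ of that block. It is **alive** if
$$|\Lambda\cap S^\sigma|\ge\theta_\lambda+\delta(Mr-\sigma d),\tag{3}$$
and **dead** otherwise. Side $\sigma$ is **open** if all guards of sign $\sigma$ are alive.

To **write on** $X$ means the following. For every free $i\in X$, set $t_i=u_i$ using the current node, and delete $i$ from all guards of sign $-u_i$.

**Procedure I.** (the run of $S$)

At an internal node of level $\lambda$, make the following two steps for $\sigma=+,-$ and $h=1,\dots,k$. Once a block of sign $\sigma$ has been hit at this node, the remaining steps for $\sigma$ only advance $r$.

- **Freeze.** Write on $D(\sigma,h)$, add this block to $F$, and add $\sigma$ to $d$.
- **Test.** Let $H=D(\sigma,h)\cap F^\sigma$ be the **core** of the block. If $c^\sigma=k$, do nothing. Otherwise the block is **hit** if
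$$|H\cap S^\sigma|<\theta_\lambda-\sigma\delta d.\tag{4}$$
If (4) fails, the block is **missed** and $c^\sigma$ increases by one.

Then continue with these steps.

- **Turn.** If two blocks were hit, go to the right child. Otherwise make the core of the hit block, if any, a guard, and continue.
- **Wipe.** Write on $E$.
- **Release.** Make the cores of the blocks missed at this node guards. Restore $F$ and $d$ to their values on entering the node. Set $c^+=c^-=0$ and go to the left child.

At a leaf, the first step writes on $E$ and the second only advances $r$. The run is then **complete**.

**Stopping rule.** A step that would leave neither side open is **refused**. The run then **stops** in its previous state.

Let $t(S)$ be the final sign vector. Always $r\le9k^2$ and $|d|\le2k^2$, which gives three facts.

- All thresholds in (3) and (4) lie between $\theta_\lambda/2$ and $2\theta_\lambda$.
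- Threshold (3) exceeds threshold (4), and every threshold (3) with smaller $r$, by at least $\delta$. This holds for a given block whatever the values of $d$.
- A closed side stays closed, and the guard of a hit block is dead.

Every run has a **type**. A stopped run has type $+$ if side $+$ is open at the end, and type $-$ otherwise. A complete run with one open side has that side as its type. A complete run with two open sides has type $+$ exactly when
$$|S^\circ|\le n/2+\delta d,\qquad\text{where } S^\circ=(S\setminus F)\cup F^- .\tag{5}$$
In a run of type $\sigma$, side $\sigma$ is open throughout.

The **record** of a run has one entry for each visited node:

- $2j$ if the $j$-th step of that node is refused;
- $8k+3$ for a right turn;
- $8k+7$ for a release or a completion.

The turn is step $4k+1$. The **label** of $S$ consists of its type, its record and its final $d$.

Order the bases as follows. Type $+$ is above type $-$. Within type $+$ the lexicographically larger record is higher, and within type $-$ it is lower. Ties are won by larger $d$, then by smaller cardinality, then by a fixed order of sets. We write $S\succ T$ if $S$ is higher.

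### 2.2 The magnitudes

Give each index an independent uniform **colour** among
$$0,\quad Y(p,\sigma),\quad Z(p,\sigma)\qquad(0\le p<2k,\ \sigma=\pm).$$
Runs do not depend on colours. Call $S$ **balanced** if, for every set $X$ counted in (3), (4) or (5) during its run, including a refused step, the number of indices of each colour in $X$ differs from $|X|/(8k+1)$ by less than $\delta/(16k+2)$. For sets counted in balanced runs,
$$|X|\ge|X'|+\delta\quad\Longrightarrow\quad X\setminus X'\text{ contains every colour.}\tag{6}$$

A stopped run **marks** one dead guard of each sign, in the state that the refused step would have produced. There is one exception: a run of type $-$ marks a $+$ guard that is dead in its final state. The final sign is $\sigma$ on the marked guard of sign $\sigma$.

Introduce a decreasing list of **scales**. It starts with $\tau$. For each depth $p=0,1,\dots$ it continues with
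$$\Omega_p;\qquad \xi^+_{p,j},\ \xi^-_{p,j},\ s_{p,j}\ \ (j=1,\dots,4k+3);\qquad \gamma_{p,1},\dots,\gamma_{p,k}.$$
It ends with $1$. The scales are consecutive powers of ten. So their combinations with integer coefficients in $[-2,2]$ compare lexicographically.

Let $e_i(S)$ be the sum of all the following terms that apply to $i$.

- **(W1)** The term $1$, if $i$ is infeasible for $t(S)$.
- **(W2)** The term $s_{p,j}$, if step $j$ at depth $p$ misses a block of sign $\sigma$ with $i\in H\cap S^\sigma$, and the run does not release that node.
- **(W3)** Suppose the run turns right at depth $p$, having hit $D(\sigma,a)$, and $i\in D(\sigma,h)$ has colour $Y(p,\sigma)$, where $h\ge a$. The term is $-\gamma_{p,h}$ if $i\in S^\sigma$, and $\gamma_{p,h}$ otherwise.
- **(W4)** Suppose the run releases at depth $p$, that $t_i=\sigma$ at that moment, and that $i$ has colour $Y(p,\sigma)$ or $Z(p,\sigma)$. The term is $\Omega_p$ if $i\in S^\sigma$, and $-\Omega_p$ otherwise.
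- **(W5)** The term $\xi^\sigma_{p,j}$, if step $j$ at depth $p$ is refused, and $i\notin S^\sigma$ has colour $Z(p,\sigma)$ and lies in the marked guard of sign $\sigma$.
- **(W6)** The term $-\tau$, if the run stops and its last executed step changed $t_i$.

Term (W2) goes only to infeasible indices that stay frozen. Term (W6) never goes to an index of a final or marked guard.

**Lemma 2** *If $S\succ T$ are balanced, then*
$$\sum_{i\in T\setminus S}t_i(S)\,t_i(T)\,(n+1)^{e_i(S)+e_i(T)}>0 .$$

**Proof:** Call $i\in T\setminus S$ **agreeing** if $t_i(S)=t_i(T)$, and **opposing** otherwise. It suffices to find a **witness**: an agreeing index whose exponent $e_i(S)+e_i(T)$ exceeds that of every opposing index.

We follow the two runs together, using subscripts for their states. Call the states **aligned** if:

- **(A1)** $F_S^+\subseteq F_T^+$ and $F_T^-\subseteq F_S^-$, and the signs agree on indices free in both runs. In particular $t_S\le t_T$.
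- **(A2)** $c_S^+\le c_T^+$ and $c_T^-\le c_S^-$.
- **(A3)** $d_S\le d_T$. Equality holds only if both runs have frozen the same blocks at all nodes not yet released, and then $t_S=t_T$.
- **(A4)** If $S$ has type $+$, then for every $+$ guard $\Lambda_T$ of $T$ the same block gives a guard $\Lambda_S\subseteq\Lambda_T$ of $S$. If $T$ has type $-$, the same holds for $-$ guards with $S$ and $T$ interchanged.

The initial states are aligned. Suppose both runs enter a node of depth $p$ aligned. We show that there is a witness or that they enter the same child aligned. Mirror cases, obtained by interchanging the two runs and the two signs, are omitted.

*Preservation of alignment.* A **conflict** is a test at which $T$ hits a $+$ block that $S$ misses, or $S$ hits a $-$ block that $T$ misses. Until a conflict occurs, (A2) is preserved, and a $+$ hit of $T$ implies a $+$ hit of $S$ at the same or an earlier block. So $T$ freezes every $+$ block that $S$ freezes. Likewise $S$ freezes every $-$ block that $T$ freezes. This preserves (A1) and (A3).

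If $T$ loses $i$ from a $+$ guard and $i$ lies in the corresponding guard of $S$, then $i$ is free in both runs, and $S$ loses it too. Thus freezes, tests and wipes preserve alignment until a conflict. This includes the states that refused steps would produce.

*Terms from smaller depths.* Call their sum in $e_i(S)+e_i(T)$ the **old part**. The cases below pass to a child only when both runs release, or both turn right without conflict.

For $i\in T\setminus S$, an old term (W2) means $i\in F_S^+$ or $i\in F_T^-$, so $i$ agrees. The old terms (W3) have nonpositive sum by the order of the hits. So do the old terms (W4), since $t_S\le t_T$ at each release. Both kinds cancel if $d_S=d_T$ on entering the present node. Therefore:

- the old part of an opposing index is nonpositive;
- the old part of any index is nonnegative if $d_S=d_T$, or if its colour is $0$ or belongs to depth $p$.

Our witnesses will satisfy the second condition and receive no term (W6). So it suffices to compare the remaining terms, the **new parts**.

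*Dead guards.* Let $S$ have type $+$, and let a final guard $\Lambda_S$ be contained in a dead final or marked $+$ guard $\Lambda_T$ from the same block. The indices of
$$W=\Lambda_S\cap(T\setminus S)$$
agree, are infeasible for $S$, and receive no term (W6). Compare the two inequalities (3). By (6), $W$ contains every colour if $r_S>r_T$, or if $r_S=r_T$ and $d_S<d_T$. If $r_S=r_T$ and $d_S=d_T$, it is still nonempty.

**Case α: both runs release the node.** Their frozen sets and values of $d$ are restored, their counters vanish, and their free indices have the signs $u$. So (A1)–(A3) hold.

If $S$ has type $+$, it has no $+$ hit here. By (A2) it misses every $+$ block that $T$ hits or misses, and by (A1) its core is contained in that of $T$. Moreover, an index that $T$ loses from a $+$ guard anywhere at this node is absent from the guard of $S$ after the wipe of $S$. This and its mirror statement give (A4).

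**Case β: $S$ releases the node and $T$ does not.** Since $S\succ T$, the type of $S$ is $+$. The statements on $+$ blocks and guards in case α remain valid.

An index with coefficient $1$ at $\Omega_p$ had sign $+$ at the release of $S$. By (A1) it is not in the core of a $-$ block of $T$ at this node. So it has no term $s_{p,j}$.

*(β1) $T$ turns right, having hit $D(+,a)$.* The guard of $S$ from this block stays alive. By (3), (4) and (6), it finally contains some $i\in T\setminus S$ of colour $Y(p,+)$. This index is frozen with sign $+$ for $T$, and its new part is at least $\Omega_p+\gamma_{p,a}+1$.

An opposing index with both terms $\Omega_p$ and $\gamma_{p,a}$ is also frozen with sign $+$ for $T$. It is feasible in both runs, so its new part is exactly $\Omega_p+\gamma_{p,a}$. All other opposing indices have lexicographically smaller new parts. Thus $i$ is a witness.

*(β2) Step $j$ of $T$ is refused.* Form $W$ from the marked $+$ guard of $T$. If $W$ contains an index of colour $Z(p,+)$, its new part is at least $\Omega_p+\xi^+_{p,j}+1$. An opposing index with both leading terms is feasible in both runs and has no further new term. So we have a witness.

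Otherwise both states being compared are those of the release step, and $d_S=d_T$. Both runs have wiped, so $t(S)=t(T)$. Any index of $W$ is a witness.

**Case γ: neither run releases the node.** This includes the leaves. Follow both runs to the first of the following events. Terms (W2) from earlier steps go only to agreeing indices, by (A1).

*(γ1) A conflict at a step $j$ executed by both.* Say $T$ hits a $+$ block that $S$ misses. By (4), the core of $S$ contains an index of $T\setminus S$. If $d_S<d_T$, choose it of colour $0$. It stays frozen with sign $+$ in both runs and receives $s_{p,j}$. No opposing index has a new term of this or a larger scale, so it is a witness.

*(γ2) Step $j$ is refused for $T$ only.* Since $S\succ T$, the type of $S$ is $+$.

If this step is the turn, it creates no $+$ guard for $T$. Indeed, a $+$ hit of $T$ gives one of $S$, which must then turn right. Its $-$ hit gives one of $T$, so $T$ has two hits.

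We can therefore form $W$ from the marked $+$ guard of $T$. An index of $W$ of colour $Z(p,+)$ has new part at least $\xi^+_{p,j}+1$. Opposing indices have new part at most $\xi^+_{p,j}$, since those receiving this term are feasible in both runs.

If $W$ has no index of that colour, then step $j$ is the last step executed by $S$, and $d_S=d_T$ in the states compared. By (A3) the sign vectors were equal before this step. So this step changed the sign of every opposing index for $S$. The last step of a complete run changes nothing, so every opposing index receives $-\tau$. Any index of $W$ is a witness.

*(γ3) The same step is refused for both.* If the types are equal, the records are equal. Then $S\succ T$ and (A3) give $d_S=d_T$ and $|S|\le|T|$. Hence $t(S)=t(T)$ and $T\setminus S\ne\emptyset$.

Otherwise $S$ has type $+$ and $T$ has type $-$. The marked $+$ guard of $T$ is dead in its final state, and gives $W\neq\emptyset$. If $d_S=d_T$, there is no opposing index. If $d_S<d_T$, an index of $W$ of colour $Z(p,+)$ is a witness as in (γ2).

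*(γ4) Both execute the turn, and at least one goes right.* Suppose only $T$ goes right. Then $S$ has a $+$ hit, whose guard closes side $+$. Both runs have type $-$, and $S$ has the larger record, contrary to $S\succ T$. The mirror case is also impossible. So both go right, aligned.

If neither goes right, alignment persists and we continue following the runs. For if $S$ has type $+$, neither run has a $+$ hit, and the mirror statement holds as well.

*(γ5) Both complete a leaf.* Equal types are treated as in (γ3). Let $S$ have type $+$ and $T$ type $-$.

If side $+$ of $T$ or side $-$ of $S$ is closed, a dead guard gives an agreeing index. Otherwise (5) gives
$$|T^\circ|-|S^\circ|>\delta(d_T-d_S).$$
By (A1), every index of $T^\circ\setminus S^\circ$ is free in both runs and agrees.

If $d_S=d_T$, there is no opposing index. If $d_S<d_T$, choose the agreeing index of colour $0$. Its new part is $1$. Since $t(S)\le t(T)$, opposing indices are feasible in both runs and have new part $0$.

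The tree is finite, so a witness is eventually found. □

For each balanced $S$ put
$$(x_S)_i=t_i(S)(n+1)^{e_i(S)}\ \ (i\in S),\qquad (g_S)_i=-t_i(S)(n+1)^{e_i(S)}\ \ (i\notin S),$$
with the other coordinates zero. Lemma 2 says that $g_Sx_T<0$ whenever $S\succ T$. Lemma 1 gives a function (2) with signs $t(S)$ at every balanced basis.

There are finitely many outcomes of the random choices, and the order $\succ$ depends only on the pairs (label, basis). Apply Lemma 1 to all outcomes simultaneously, going upwards through all possible pairs. For each pair choose one value large enough for every outcome. Then **at a balanced basis, $f(x_S)$ is a fixed function of $S$ and its label.** This defines the distribution of Theorem 1.

### 2.3 The information given by one basis

Number the leaves $1,\dots,N$ from left to right. At **time $q$**, the **known** nodes are the leaves before $q$ and the internal nodes whose left subtree has only such leaves. On the path to leaf $q$, the unknown internal nodes are exactly those at which the path goes left.

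The **provisional run** at time $q$ skips each unknown internal node. It advances $r$ by $4k+3$, resets $c^+$ and $c^-$, and goes left. Otherwise it follows Procedure I. It uses only the data of the known nodes and of leaf $q$. Its signs, and the value assigned to its label and $S$, form the **provisional answer**.

**Lemma 3** *Let $S$ be chosen using only the data known at time $q$ and independent randomness. With probability at least $1-\varepsilon$, where $\varepsilon=\exp(-n^{1/3})$, the following hold. The basis $S$ is balanced, its true answer is the provisional one, and it has an infeasible index in $S^\sigma$, where $\sigma$ is its type.*

**Proof:** We may assume that the known blocks have two properties.

(a) Each has at most $2\pi n$ elements.

(b) For any $k$ of them, at most $\theta_0/4$ indices lie in more than $\ell$ of these blocks.

Property (a) follows from Chernoff's bound. For (b), a given index lies in more than $\ell$ of $k$ given blocks with probability at most $(k\pi)^{\ell+1}\le n^{-5}$. Indices are independent, so one family fails with probability at most $n^{-\theta_0}$. There are at most $(2kN)^k$ families. Both failure probabilities are $o(\varepsilon)$.

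Fix the known data and $S$. Let $C^\sigma$ consist of the indices of $S^\sigma$ on which the provisional run writes at least once, and always with sign $\sigma$. They are infeasible at its end. We distinguish two possibilities.

*The provisional run fails to turn right at a known internal node.* Let the first such node have level $\lambda$. No guard exists before its turn, so its turn and wipe are executed.

Let $\sigma$ be any side open at the end. There is no $\sigma$ hit at this node, so $c^\sigma$ reaches $k$. Thus $k$ distinct blocks of sign $\sigma$ and level $\lambda$ were missed. Each either stays frozen or gives a guard that stays alive. Before the wipe, every write froze its index. So each of these blocks contains at least $\theta_\lambda/2$ indices of $C^\sigma$. By (b), $|C^\sigma|\ge k\theta_\lambda/(4\ell)$, that is,
$$\pi|C^\sigma|\ge\frac{\theta_\lambda}{128J\ell}.\tag{7}$$

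*The provisional run reaches leaf $q$.* It has no guards and completes. Let $\lambda$ be the level of the leaf and $\sigma$ the type given by (5).

The run has missed fewer than $k$ blocks for each level and sign, and has hit at most $2k$ blocks. By (a), $|F|\le4kJ\cdot2\pi n=n/4$. By (5), at least $n/5$ indices of $S^\sigma$ are free. The signs of leaf $q$ are independent of everything fixed. So $|C^\sigma|\ge n/12$ except with probability $e^{-\Omega(n)}$, and (7) holds again. Fix these signs too.

In both cases the skipped nodes have levels $0,\dots,\lambda-1$, and their data are still independent of everything fixed. Take a side $\sigma$ as above, and a block of sign $\sigma$ at the skipped node of level $\nu$. Count its indices that lie in $C^\sigma$ and have sign $\sigma$ at every later skipped node. This count is binomial, with mean
$$\pi|C^\sigma|\,2^{-(\lambda-\nu-1)}\ge\frac{\theta_\nu(\beta/2)^{\lambda-\nu}}{64J\ell}\ge4\theta_\nu .$$
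So all these counts are at least $2\theta_\nu$, except with probability $2kJe^{-\theta_0/2}$.

Assume this, and compare the true and provisional runs step by step. The counted indices belong to the core of their block and are never deleted from its guard. Hence the true run has no $\sigma$ hit at a skipped node, and the $\sigma$ guards created there stay alive. It therefore releases each skipped node, restoring $F$ and $d$.

At the other nodes both runs make the same writes and tests and create the same guards. A step executed by the provisional run leaves $\sigma$ open in both. A step refused by it is refused by the true run, which has all of its guards. The first wipe at a known node, or the write at leaf $q$, erases all signs left by skipped nodes. So the final signs, the records and $d$ coincide.

The types coincide as well. In the first case the runs have the same open sides. In the second, the side selected by (5) is open in the true run.

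Finally, the true run counts only polynomially many sets, all independent of the colours. By Hoeffding's inequality, a given set and colour violate balance with probability at most $2\exp(-2n^{0.36})$. All failure probabilities together are below $\varepsilon$ for large $n$. □

**Proof of Theorem 1:** Run the algorithm, giving it the provisional answer of time $q$ at its $q$-th basis. This answer depends only on data known at time $q+1$. So Lemma 3 applies to each of the first $N$ bases.

With probability at least $1-N\varepsilon$, all these answers are true and none of the bases is optimal. On this event the true execution is the same, and it fails. Since $N\varepsilon\le\exp(-n^{1/4})$ and $N=n^{\Omega(\log n/\log\log n)}$, the theorem follows. □

## 3 Modifications and special cases

### 3.1 Smooth functions and the local tableau

For a smooth objective, the analogue of the pivot tableau is a principal pivot transform of the Hessian at $x_S$. Showing it to the algorithm does not help.

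**Theorem 2** *The bound of Theorem 1 holds for a distribution of infinitely differentiable strongly convex functions, even if every answer includes the matrix $\nabla^2f(x_S)$.*

**Proof:** The function $f-\frac14\|x\|^2$ is strictly convex. Let $h$ be the maximum of its tangent planes at the points $x_S$, $S$ balanced. Near each such point, $h$ equals the tangent plane there. Convolution with an even smooth probability density of small support preserves this property and convexity.

Add $\frac14\|x\|^2$. At the balanced bases the new function has the same basic solutions and values as $f$, and its Hessian is $\frac12I$. The proof of Theorem 1 uses no other bases. □

### 3.2 The feasibility problem

Let $K$ be a polytope. On examining $S$, an algorithm receives one of two answers, and is told which:

- the signs of a point $x\in K\cap R^S$;
- the signs of a vector $g$ that vanishes on $S$ and satisfies $gx<0$ on $K$.

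A nonnegative answer certifies that $K$ meets, or misses, the nonnegative orthant. For an affine space in place of $K$, this is the Farkas alternative of linear programming.

The criss-cross recursion always finds a nonnegative answer. Suppose $S\not\ni j$ and $T\ni j$ agree above $j$, and their answers are nonnegative below $j$. If both answers were negative at $j$, they would be a vector $g$ and a point $x$ with $gx>0$, which is impossible. Induction on $j$ completes the argument.

**Theorem 3** *For a suitable distribution of polytopes and valid answers, the bound of Theorem 1 holds for finding a nonnegative answer.*

**Proof:** Let $K$ be the convex hull of the points $x_T$, with $T$ balanced of type $-$. Answer $x_T$ at such a basis. At a balanced $S$ of type $+$ answer $g_S$, which is valid by Lemma 2. Elsewhere give any valid answer. The infeasible index in Lemma 3 is a negative coordinate of the answer, so the proof of Theorem 1 applies. □

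### 3.3 Quantum algorithms

There are finitely many possible answers, so they can be encoded in a quantum oracle $O$.

**Theorem 4** *Theorem 1 also holds for quantum algorithms that query bases in superposition and must output an optimal basis.*

**Proof:** We use the hybrid argument of [3]. Suppose at most $N-1$ queries are made. Replace the $q$-th query by the oracle $O_q$ of provisional answers. The state $\psi_q$ before this query then depends only on data known at time $q$.

Apply Lemma 3 to the basis obtained by measuring $\psi_q$. It gives
$$\mathbf E\,\|(O-O_q)\psi_q\|^2\le4\varepsilon.$$
So the true and modified final states have root mean square distance at most $2(N-1)\sqrt\varepsilon$. By Lemma 3 with $q=N$, the modified algorithm succeeds with probability at most $\varepsilon$. The true one therefore succeeds with probability at most $4N^2\varepsilon\le\exp(-n^{1/4})$. □

## 4 Summary

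The signs of basic solutions suffice to minimize a differentiable strongly convex function over the orthant in finitely many pivots. We have shown that they do not suffice to do so in polynomially many, even together with objective values and Hessians. So convexity alone cannot justify a polynomial sign based criss-cross method.

The bound is in terms of $n$, and our functions may have exponentially many pieces and very large coefficients. It says nothing about a single quadratic function of $n$ variables, about methods using the magnitudes of basic solutions, or about oriented matroid programming. We do not know whether the factor $\log\log n$ can be removed.
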